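\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[noadjust]{cite}

\newcommand{\HF}{\mbox{$\mathsf{HF}$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hierarchical Recovery in Nearly Linear Time\\ with a Nearly Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical construction of measurement matrices is given for signals of dimension $n$ that are $t$-sparse apart from noise.
For every fixed $\delta>0$, it uses $O(t\log n/(\log t)^{1-\delta})$ rows, which is $O(t(\log t)^\delta)$ when $n$ is polynomial in $t$.
One matrix serves all signals, whatever their signs.
A deterministic algorithm recovers the signal with $\ell_1$ error at most $t^{o(1)}$ times the noise, using $t(\log n)^{O(1)}$ operations per bit of signal-to-noise ratio.
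With a further $t^{1+o(1)}(\log n)^{O(1)}$ operations, every coordinate is recovered more accurately than in the noisy recovery theorem of Colbourn, Horsley, and Syrotiuk.
For that accuracy, the number of rows is within a factor $O((\log t)^\delta)$ of the minimum, even when recovery may take unlimited time.
\end{abstract}


\section{Introduction}\label{sec:intro}

A signal with at most $t$ nonzero coordinates is determined by $2t$ suitable linear measurements, and Prony's method finds it.
Those measurements can amplify noise by a factor exponential in $t$ \cite{Moitra}.
\emph{Compressive sensing} pays for tolerance of noise with additional measurements, usually a logarithmic number for each nonzero coordinate.
Our concern is how much of this cost can be avoided when recovery must also be very fast.

The setting is as follows.
A \emph{signal} $x\in\R^n$ is sampled by a \emph{measurement matrix} $B$, and is to be approximated from $y=Bx$.
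It is \emph{$t$-sparse} when it has at most $t$ nonzero coordinates.
It is \emph{$(s,t)$-almost sparse} when $\sum_{j\notin T}|x_j|<s$ for some set $T$ of at most $t$ indices.
We require one matrix that works for all such signals.
Throughout, $\|\cdot\|$ without a subscript is the $\ell_1$ norm, and logarithms have base $2$.

Colbourn, Horsley, and Syrotiuk \cite{CHS} build $B$ by column replacement \cite{CHM} of small ingredient matrices into a separating hash family.
Their theorem on noise \cite[Theorem~8]{CHS} assumes that each ingredient permits recovery of $(s,t)$-almost sparse signals with $\ell_1$ error below $\epsilon$.
From $y$ and these bounds, it produces a $t$-sparse $x^*$ with
\begin{equation}\label{eq:chs}
|x_j|<2(s+\epsilon)\ \mbox{ when } x^*_j=0,\qquad
|x_j-x_j^*|<s+\epsilon\ \mbox{ otherwise.}
\end{equation}
(Their statement also includes $Bx^*=y$. We omit this, because it cannot hold for all almost sparse signals once $B$ has rank above $t$.)
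With the linear hash families proposed in \cite{CHS}, the matrix has $\Omega(t^3)$ rows.
Sublinear time is obtained there only in the absence of noise.

Other methods use fewer rows.
With $O(t\log(n/t))$ rows, $\ell_1$-minimization has error $O(s)$ \cite{CRT,BGIKS}, and it needs that many rows even without noise \cite{FPRU}.
Chaining Pursuit \cite{GSTV} takes time $t(\log n)^{O(1)}$, with $O(t\log^2n)$ rows and error $O(s\log t)$.
Following Porat and Strauss \cite{PS}, Gilbert, Li, Porat, and Strauss \cite{GLPS} obtain error $O(s)$ from $O(t\log n)$ rows in time $t^{1+\alpha}(\log n)^{O(1)}$, for any fixed $\alpha>0$, when $n$ is polynomial in $t$.
Li and Nakos \cite{LN} treat smaller $t$ with the same number of rows, in time $t^3(\log n)^{O(1)}$.
For nonnegative signals, Cheraghchi and Nakos \cite{CN} list the large coordinates in time $t(\log n)^{O(1)}$ from a sketch of size $O(t\log(n/t))$.

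Order $t\log(n/t)$ rows are necessary for $\ell_1$ error $O(s)$ \cite{DIPW}.
For a coordinatewise guarantee such as (\ref{eq:chs}), however, the known lower bound is smaller by a factor $\log t$ \cite{NNW,LN}.
Price and Woodruff \cite{PW} obtain savings of this kind when the matrix need only succeed with good probability on each fixed signal.
The methods above that succeed on all signals do not.

We show that nearly all of the factor $\log t$ can be saved for all signals, while recovery remains nearly linear in $t$.
For any fixed $\delta>0$, we construct a matrix with
\[
O\!\left(\frac{t\log n}{(\log t)^{1-\delta}}\right)
\]
rows that permits $\ell_1$ error $t^{o(1)}s$ in time $t(\log n)^{O(1)}\log(2+\|y\|/s)$ (Theorem~\ref{thm:main}).
In additional time $t^{1+o(1)}(\log n)^{O(1)}$, we obtain (\ref{eq:chs}) with the smaller bounds $3s/2$ and $s/4$ (Theorem~\ref{thm:coord}).
Any matrix achieving this needs $\Omega(t\log n/\log t)$ rows.

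Section~\ref{sec:hf} develops the hash families, adapting known techniques to column replacement.
The main new step is in Section~\ref{sec:ingredient}, which constructs ingredient matrices with few rows and fast recovery.
Section~\ref{sec:noise} combines the two, and Section~\ref{sec:conclusion} records what remains open.


\section{Hash Families and Column Replacement}\label{sec:hf}

\subsection{Recoverability}

Arithmetic operations, square roots, and comparisons of real numbers have unit cost.
Vectors are stored as sorted lists of their nonzero entries.
The parameters $t\le n$ always refer to the final problem.
Implied constants, including those in exponents, may depend on $\delta$ and on the fixed integers $D$ and $J$ that are later chosen from it.

Let $\Sigma$ be a set of vectors and let $C\ge1$.
A matrix $A$ has \emph{$(\Sigma,C)$-recoverability} when the following hold.
\begin{itemize}
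\item Each column of $A$ has norm at most $1$.
\item The product of $A$ with a vector having $h$ nonzero entries can be computed in time $(h+t)(\log n)^{O(1)}$.
\item Given $y$, $\eta>0$, and an integer $L\ge1$, a deterministic algorithm finds $\hat x$ in time $tL(\log n)^{O(1)}$.
It satisfies $\|\hat x-x\|\le C\eta$ for every $x\in\Sigma$ with $\|y-Ax\|\le\eta$ and $\|x\|\le2^L\eta$.
\end{itemize}
The time bound is enforced on all inputs by stopping the algorithm and returning $0$.
Write $\Sigma_t$ for the $t$-sparse vectors of the relevant dimension.
When $x\in\Sigma_t$, retaining only the $t$ largest entries of $\hat x$ at most doubles the error.

A \emph{hash family} $\HF(m;N,k)$ is an $m\times N$ array $P=(p_{ij})$ on $k$ symbols.
Row $i$ defines the \emph{projection} $P_ix\in\R^k$ of $x\in\R^N$, whose entry at symbol $\sigma$ is the sum of those $x_j$ with $p_{ij}=\sigma$.
The \emph{column replacement} of $A^1,\dots,A^m$ into $P$ is the matrix obtained by stacking $A^1P_1,\dots,A^mP_m$.

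\subsection{Hash Families with Names and Tags}

In our hash families, each symbol is a pair consisting of a \emph{name} and a \emph{tag}.
Names keep columns apart, and tags allow them to be identified.
We use two small absolute constants, first choosing $\beta$ and then choosing $\gamma$ much smaller.

An array with $m$ rows is \emph{$q$-expanding} if, for every $h\le3q$, any $h$ columns contain at least $(1-\gamma)mh$ distinct (row, name) pairs.
The following construction is standard.

\begin{lemma}\label{lem:names}
There is a constant $c$ with the following property.
Suppose that $q$ is a power of two, that $a\ge c$ is an integer, and that $m\ge c(1+(\log N)/a)$.
Then there is a $q$-expanding $m\times N$ array on $q2^a$ names.
Any $h$ of its columns can be generated in time $m(h+q)(a+\log(qN))^{O(1)}$.
\end{lemma}

\begin{IEEEproof}
For each row, independently choose a random polynomial of degree less than $3q$ over the smallest binary field with at least $\max(N,q2^a)$ elements.
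Truncate its values to obtain names.
Expose the cells of $h\le3q$ fixed columns in turn.
Each repeats an earlier name in its row with conditional probability at most $3\cdot2^{-a}$.
The probability of more than $\gamma mh$ repetitions is therefore at most
\[
2^{mh}(3\cdot2^{-a})^{\gamma mh}\le2^{-\gamma amh/2}\le(4N)^{-h}.
\]
The sum over all nonempty sets of at most $3q$ columns is at most $1/3$.
Fast multipoint evaluation gives the time bound.
\end{IEEEproof}

A \emph{selection} specifies, in each row, a set of symbols with distinct names.
A hash family is \emph{listable} if, from any selection of $h$ symbols, one can produce a list containing every column whose symbol is selected in at least $(1-\beta)m$ rows.
The time allowed is $(h+1)(m\log(kN))^{O(1)}$.

To obtain listable families, we link rows along an expander, as in \cite{GLPS,LNNT,LN}.
In a graph, let $\vol(W)$ be the sum of the degrees in $W$.
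Call $W$ an \emph{$\alpha$-spectral cluster} if at most $\alpha\vol(W)$ edges leave it, and each $W_1\subseteq W$ has at least $(\rho(1-\rho)-\alpha)\vol(W)$ edges to $W\setminus W_1$, where $\rho=\vol(W_1)/\vol(W)$.

\begin{lemma}\label{lem:cluster} {\rm \cite[Theorem~1]{LNNT}}
Given a graph and $\alpha\le1/2000000$, one can find in polynomial time a family of disjoint vertex sets with the following property.
For every $\alpha$-spectral cluster $W$, some set $Y$ in the family has $\vol(W\setminus Y)\le3\alpha\vol(W)$ and $\vol(Y\setminus W)\le2250000\,\alpha\vol(W)$.
\end{lemma}

\begin{lemma}\label{lem:tags}
Suppose that an $m\times N$ array on $k_0\ge2$ names is given.
It can be made listable in either of these ways:
\begin{itemize}
\item[(a)] by repeating each row $\lambda$ times, for any $\lambda\ge1$, and adding tags of $O(1+(\log N)/\lambda)$ bits;
\item[(b)] when $m$ is even and sufficiently large, by adding tags of $O(\log k_0+(\log N)/m)$ bits.
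\end{itemize}
Both preserve $q$-expansion, and the tags of a column are computable in polynomial time from its index and names.
\end{lemma}

\begin{IEEEproof}
Encode column indices in a binary code of constant rate that corrects a constant fraction of errors in polynomial time \cite{Justesen}.
By repetition and padding, its length can be any integer above a constant multiple of $\log N$.

For (a), cut the codeword into $\lambda$ equal parts, and use these as the tags in the $\lambda$ copies of each row.
A column that must be listed is selected in at least $(1-\beta)\lambda$ copies of some row.
It suffices, for each original row and each name selected in a copy of it, to collect the corresponding tags and decode.

For (b), take a $\Delta$-regular graph $F$ on the rows whose nontrivial eigenvalues have modulus at most $\beta\Delta$, with $\Delta$ constant \cite{Friedman}.
The tag of a column in row $i$ contains the $i$th of $m$ equal parts of its codeword, and its names in the rows adjacent to $i$.
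Form a graph on the selected symbols, joining two in adjacent rows when each carries the name of the other.
All degrees are at most $\Delta$.
Fix a column that must be listed, and let $W_0$ consist of its selected symbols.
Then $W_0$ induces a copy of the subgraph of $F$ on its rows, and edges leaving $W_0$ end in the remaining rows.

We first find most of $W_0$ in a small ball.
The graph on $W_0$ has largest eigenvalue $\mu\ge(1-2\beta)\Delta$.
By interlacing, its other eigenvalues have modulus at most $\beta\Delta$.
Let $v$ be a nonnegative unit eigenvector for $\mu$, extended by zeros to all rows.
Since $\mu\le\Delta\langle v,{\bf1}/\sqrt m\rangle^2+\beta\Delta$, we have $\|v-{\bf1}/\sqrt m\|_2^2\le6\beta$.
Thus all but $24\beta m$ entries of $v$ are at least $1/(2\sqrt m)$.
Any two corresponding vertices are joined by a walk of length $h=\lceil\log m\rceil$, because $\mu^h/(4m)>(\beta\Delta)^h$.

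Put $\beta'=24\beta$.
Some ball of radius $h$ therefore meets $W_0$ in a set $W$ of size at least $(1-\beta')m$.
In the graph induced on that ball, at most $\beta'\Delta m$ edges leave $W$, and $\vol(W)\ge(1-2\beta')\Delta m$.
By the expander mixing lemma, each partition $W=W_1\cup W_2$ is crossed by at least
\[
\frac{\Delta|W_1||W_2|}{m}-\beta\Delta m\ge\frac{\vol(W_1)\vol(W_2)}{\Delta m}-\beta\Delta m
\]
edges.
Hence $W$ is a $3\beta'$-spectral cluster.

Apply Lemma~\ref{lem:cluster} to every ball of radius $h$; each has $m^{O(1)}$ vertices.
For every resulting set $Y$, choose in each row a vertex of $Y$ of degree at least $\Delta/2$, if there is one, and decode their parts of the codeword.
At most $2\beta'm$ vertices of $W$ have degree below $\Delta/2$.
For the set $Y$ matching $W$, the volume bounds then leave $O(\beta m)$ parts wrong or missing, with an absolute constant independent of $\Delta$.
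Decoding succeeds when $\beta$ is small enough.
\end{IEEEproof}

\subsection{Recovery from Projections}

We need to recover signals whose coordinates are themselves short vectors.
These are encoded and spread over the rows of the hash family, in the manner of \cite{AEL}.
Put $\xi=\beta/100$.
A subspace $\mathcal C\subseteq\R^m$ is \emph{flat} if every $w\in\mathcal C$ has $|w_i|\ge\xi\|w\|_2/\sqrt m$ for all but at most $\beta m/2$ indices $i$.
By the Cauchy--Schwarz inequality, each $w\in\mathcal C$ then has two properties:
\begin{itemize}
\item[(F1)] all but at most $\beta m/2$ entries have modulus at least $\xi\|w\|/m$;
\item[(F2)] any $\lambda m$ entries have total modulus at most $(2/\xi)\sqrt\lambda\,\|w\|$.
\end{itemize}
We also require that a vector of $\mathcal C$ nearest in $\ell_1$ to a given vector can be found in time $m^{O(1)}$.
The constant vectors form a flat subspace, for which this means taking a median.
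Larger examples come from a standard variant of Kashin's theorem \cite{Kashin}.

\begin{lemma}\label{lem:flat}
For all sufficiently large $m$, there is a flat subspace of $\R^m$ of dimension $\Omega(m)$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ be an $m\times\lfloor cm\rfloor$ standard Gaussian matrix, with $c>0$ small.
Its operator norm is at most $2\sqrt m$ with high probability.
For a fixed unit vector $v$, at most $\beta m/4$ entries of $\Gamma v$ have modulus below $10\xi$, except with probability $e^{-\Omega(\beta^2m)}$.
For small $c$, this holds throughout a $\xi\sqrt\beta$-net of the unit sphere.
Passing from a unit vector to its net point changes at most $\beta m/4$ entries by more than $5\xi$.

Now round $\Gamma$ to multiples of $m^{-2}$.
For every unit $v$, we still have $\|\Gamma v\|_2\le3\sqrt m$, and all but $\beta m/2$ entries have modulus at least $4\xi$.
Take $\mathcal C$ to be the column space.
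Finding a nearest vector is a linear program whose constraint matrix has $m^{O(1)}$ bits.
It can be solved in $m^{O(1)}$ operations, whatever the right-hand side \cite{Tardos,VY}.
\end{IEEEproof}

For the remainder of this section, hash families come from Lemmas~\ref{lem:names} and~\ref{lem:tags}, with $q=O(t)$ and with $m$, $\log N$, and $\log k$ bounded by $(\log n)^{O(1)}$.
For a real $m\times N$ array $X$, let $\|X\|$ be the sum of the moduli of its entries.
Let $X_j$ be its $j$th column, and let $w_i(X)$ be the image of its $i$th row under $P_i$.
The next algorithm is a form of sparse matching pursuit \cite{BIR}, with $\ell_1$ decoding \cite{CT} in place of medians.

\begin{theorem}\label{thm:proj}
Suppose that $P$ is a $q$-expanding, listable $\HF(m;N,k)$, and that $\mathcal C\subseteq\R^m$ is flat.
Let $X$ have at most $q$ nonzero columns, all in $\mathcal C$.
Suppose that we are given $\nu$, $L$, and $O(t)$-sparse vectors $z_1,\dots,z_m$ such that
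\[
\|X\|\le2^L\nu,\qquad \sum_{i\notin F}\|z_i-w_i(X)\|\le\nu,
\]
where $F$ is an unknown set of at most $\gamma m$ rows.
Then an array with columns in $\mathcal C$ and within $O(\nu)$ of $X$ can be found in time $tL(\log n)^{O(1)}$.
\end{theorem}

\begin{IEEEproof}
Maintain an estimate $X'$ with at most $q$ nonzero columns, all in $\mathcal C$, starting from $0$.
Put $U=X-X'$ and $g_i=z_i-w_i(X')$.
Thus $g_i=w_i(U)+e_i$, where $\sum_{i\notin F}\|e_i\|\le\nu$.
For each name on which $g_i$ does not vanish, select a symbol of that name maximizing $|g_i|$.
Let $\mathcal L$ be the resulting list of columns.
For $j\in\mathcal L$, let $\tilde U_j\in\mathcal C$ be nearest to $(g_i(p_{ij}))_{i=1}^m$; put $\tilde U_j=0$ otherwise.
The new estimate $X''$ retains the $q$ columns of $X'+\tilde U$ of largest norm.

We first bound collisions.
Let $S$ be any set of at most $3q$ columns containing the nonzero columns of $U$.
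Give them weights $a_j\ge\|U_j\|$ with sum $a$, and order them by decreasing weight.
Call cell $(i,j)$ \emph{late} if $i\in F$, or if an earlier column has the same name in row $i$.
Let $\lambda_j$ be the fraction of cells in column $j$ that are late.
By expansion, the first $h$ values $\lambda_j$ sum to at most $2\gamma h$.
Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:late}
\sum_j\lambda_ja_j\le2\gamma a,\qquad \sum_j\sqrt{\lambda_j}\,a_j\le\sqrt{2\gamma}\,a.
\end{equation}
For a cell that is not late, let $I_{ij}$ be the sum of $|U_{ij'}|$ over the other columns with its name, plus the norm of $e_i$ on the symbols with that name.
Such cells have distinct names within a row, and the other columns of $S$ sharing those names are late there.
Hence (F2) and (\ref{eq:late}) give
\begin{equation}\label{eq:interf}
\sum I_{ij}\le\nu+O(\sqrt\gamma\,a).
\end{equation}

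First let $S$ consist of the nonzero columns of $U$, with $a_j=\|U_j\|$.
The symbol $p_{ij}$ is selected whenever its cell is not late and $|U_{ij}|>2I_{ij}$.
If $j\notin\mathcal L$, more than $\beta m$ of its cells are not selected.
By (F1), either $\lambda_j\ge\beta/4$, or at least $\beta m/4$ cells that are not late have $I_{ij}\ge\xi a_j/(2m)$.
Summing these two cases with (\ref{eq:late}) and (\ref{eq:interf}),
\begin{equation}\label{eq:missed}
\sum_{j\notin\mathcal L}\|U_j\|=O(\sqrt\gamma\,\|U\|+\nu).
\end{equation}

Next let $S$ consist of the columns that are nonzero in $X$, $X'$, or $X''$.
Put $V_j=\tilde U_j-U_j$ for $j\in S\cap\mathcal L$, and $V_j=0$ otherwise.
Take $a_j=\|U_j\|+\|V_j\|$.
For $j\in S\cap\mathcal L$, the vector $f=(g_i(p_{ij}))_i-U_j$ satisfies $\|f-V_j\|\le\|f\|$, and $|f_i|\le I_{ij}$ at cells that are not late.
The triangle inequality yields
\[
\|V_j\|\le2\sum_{i\ {\rm late}}|V_{ij}|+2\sum_{i\ {\rm not\ late}}I_{ij}.
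\]
Summing gives $\|V\|\le2\nu+O(\sqrt\gamma)(\|U\|+\|V\|)$, so $\|V\|=O(\sqrt\gamma\,\|U\|+\nu)$.

Finally, on $S$ the array $X''$ is at least as close to $X'+\tilde U$ as $X$ is.
Together with (\ref{eq:missed}), this shows that, for small enough $\gamma$,
\[
\|X''-X\|\le2\sum_{j\in S}\|\tilde U_j-U_j\|\le\tfrac12\|U\|+O(\nu).
\]
Thus $L$ rounds suffice, each taking time $t(\log n)^{O(1)}$.
\end{IEEEproof}

As in \cite{CHS}, column replacement can now use any recovery algorithms supplied with the ingredients.

\begin{theorem}\label{thm:replace}
Suppose that $P$ is a $t$-expanding, listable $\HF(m;N,k)$, and that each of $A^1,\dots,A^m$ has $(\Sigma_t,C)$-recoverability.
Then their column replacement into $P$, divided by $m$, has $(\Sigma_t,O(C))$-recoverability.
\end{theorem}

\begin{IEEEproof}
Split the sample into parts $y_i$, so that $\sum_i\|my_i-A^iP_ix\|\le m\eta$.
At most $\gamma m$ terms exceed $\eta/\gamma$.
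Run each ingredient algorithm on $my_i$ with noise bound $\eta/\gamma$, and retain the $t$ largest entries of its output.
Apply Theorem~\ref{thm:proj} with $\mathcal C$ the constant vectors, every row of $X$ equal to $x$, and $\nu=2mC\eta/\gamma$.
\end{IEEEproof}

For a vector in $\R^{U\times[M]}$, where $[M]=\{1,\dots,M\}$, we call the $M$ coordinates belonging to an element of $U$ a \emph{group}.

\begin{lemma}\label{lem:blocks}
Suppose that $|U|\le t^{O(1)}$, that $(\log t)^2\le M\le(\log t)^{O(1)}$, and that $q=O(t)$ is a power of two.
Let $\Sigma$ consist of the vectors in $\R^{U\times[M]}$ with at most $q$ nonzero groups.
Then some matrix with $O(qM)$ rows has $(\Sigma,M^{O(1)})$-recoverability.
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:names} gives an array with $|U|$ columns, $\Theta(\log t)$ rows, and $O(q)$ names.
Apply Lemma~\ref{lem:tags}(a) with $\lambda=\Theta(M/\log t)$.
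This gives $m=\Theta(M)$ rows and tags of $O(1)$ bits.
Choose the constants so that $\R^M$ has a Euclidean isometry into a flat subspace of $\R^m$.
Encode the groups by this isometry as the columns of $X$, and measure every entry of every $w_i(X)$.
Theorem~\ref{thm:proj} applies with $F$ empty.
Changing norms and scaling the columns cost a factor $M^{O(1)}$.
\end{IEEEproof}


\section{Ingredient Matrices for Recovery}\label{sec:ingredient}

Lemma~\ref{lem:blocks} uses only a constant number of rows for each coordinate in an occupied group.
We shall transform an arbitrary sparse signal so that nearly all of its mass lies in a few short groups.
The transformation needs a matrix for signals with very few nonzero entries.

\subsection{Signal Recovery: Small Sparsity}

We use moments in several variables and a matrix pencil, as in variants of Prony's method \cite{HS,KPRO}.
The points are placed on a curve modulo a prime, so that stability follows from the integrality of a determinant.

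\begin{lemma}\label{lem:prony}
Fix a positive integer $D$.
For $\ell\ge1$ and $M\ge2$, there are a matrix $\Phi$ with $O(\ell)$ rows and $M$ columns of norm at most $1$, and a number $\kappa\ge1$ with
\[
\log\kappa=O(\ell^{1/D}\log(2\ell)\log M),
\]
such that $\|u\|\le\kappa\|\Phi u\|$ for every $\ell$-sparse $u$.
Given $y$ and $\eta>0$ with $\|y-\Phi u\|\le\eta$, one can find an $\ell$-sparse vector within $\kappa\eta$ of $u$.
Both this computation and the generation of a column take time $(2\ell\log M)^{O(1)}$.
\end{lemma}

\begin{IEEEproof}
Choose a prime $p$ with $M<p\le2M$, and put $h=\lceil\ell^{1/D}\rceil$ and $H=p^{2hD}$.
Associate with $j\in[M]$ the integer point
\[
(j,\ j^h\bmod p,\ \dots,\ j^{h^{D-1}}\bmod p).
\]
Let $a_j$, $b_j$, and $c_j$ list the values at this point of all monomials whose individual degrees are at most $h-1$, $2h-2$, and $4h-3$, respectively.
Then $\|a_j\|,\|b_j\|\le H$ and $\|c_j\|\le H^2$.
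Let $\Phi$ have columns $c_j/H^2$; it has at most $(4h)^D=O(\ell)$ rows.
Let $V$ have columns $b_j$, so that $V$ consists of some rows of $H^2\Phi$.

\emph{Stability.}
Let $T$ be an ordered set of at most $\ell$ indices.
Modulo $p$, the entries of $a_j$ are $1,j,\dots,j^{h^D-1}$.
The vectors $a_j$, $j\in T$, are therefore independent, and their Gram determinant is a positive integer.
Consequently the Euclidean distances of the $a_j$ from the spans of their predecessors have product at least $1$.
Each is at most $H$, so at most $|T|/4$ are below $H^{-3}$.
The same holds in the reverse order.

For at least half of the indices $j\in T$, we thus have two polynomials that equal $1$ at the point for $j$.
One vanishes at the earlier points, and the other at the later points.
Both have individual degrees below $h$ and coefficient vectors of Euclidean norm at most $H^3$.
Their product vanishes at all the other points, and its coefficients have modulus at most $H^6$.
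For $u$ supported on $T$, it follows that $|u_j|\le H^6\|Vu\|$.
Deleting these entries of $u$ multiplies $\|Vu\|$ by at most $1+\ell H^7$.
Repeating on the remaining indices gives
\[
\|u\|\le(3\ell H^7)^{1+\log\ell}\,\|Vu\|.
\]

\emph{Recovery.}
Let $T$ be the support of $u$.
All entries of
\[
G_0=\sum_ju_jb_jb_j^{\top},\qquad G_1=\sum_jj\,u_jb_jb_j^{\top}
\]
occur in $H^2\Phi u$, so $y$ provides approximations $\hat G_0$ and $\hat G_1$.
Choose $K\ge2\ell M$, with $\log K$ of the order claimed for $\log\kappa$, so that both errors have Euclidean operator norm at most $K\eta$, and
\[
K^{-1}\|v\|_2\le\|Vv\|_2\le K\|v\|_2\quad\mbox{for all $\ell$-sparse $v$.}
\]
For $0\le\zeta\le M+1$, the error in $\hat G_1-\zeta\hat G_0$ is at most $K^2\eta$.
Consider the quadratic form
\[
\mathcal Q_\zeta(w)=36K^4\|(\hat G_1-\zeta\hat G_0)w\|_2^2+36K^8\eta^2\|w\|_2^2-\|\hat G_0w\|_2^2.
\]
With $v_j=u_j\langle b_j,w\rangle$, we have $G_0w=Vv$ and $(G_1-\zeta G_0)w=V((j-\zeta)v_j)_j$.
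If $\zeta$ is at distance at least $1/3$ from $T$, then $\|G_0w\|_2\le3K^2\|(G_1-\zeta G_0)w\|_2$, and hence
\[
\|\hat G_0w\|_2\le3K^2\|(\hat G_1-\zeta\hat G_0)w\|_2+4K^4\eta\|w\|_2.
\]
In this case $\mathcal Q_\zeta$ is positive definite.

Now suppose that $|u_j|\ge10K^5\eta$.
There is a vector $w$ with $\|w\|_2\le K$ and $\langle b_j,w\rangle=1$ that is orthogonal to the other $b_{j'}$, $j'\in T$.
Then $(G_1-jG_0)w=0$ and $\|G_0w\|_2\ge|u_j|$, so
\[
\mathcal Q_j(w)\le72K^{10}\eta^2-(|u_j|-K^2\eta)^2<0.
\]

The polynomial $\det\mathcal Q_\zeta$ has degree $O(\ell)$, and is nonzero at the half-integers in $[0,M+1]$.
Let $T'$ consist of those $j\in[M]$ for which it has a root in $(j-\frac12,j+\frac12)$.
We have shown that $T'\subseteq T$ and, by continuity, that $T'$ contains every $j$ with $|u_j|\ge10K^5\eta$.
A Sturm sequence and bisection at half-integers find $T'$ in the stated time.
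Least squares on the columns of $V$ indexed by $T'$ then has error $K^{O(1)}\eta$.
Take $\kappa$ to be a suitable fixed power of $K$.
On an invalid input for which $|T'|>\ell$, return $0$.
\end{IEEEproof}

\subsection{Signal Recovery: Shortening the Groups}\label{sec:lift}

Let $\Sigma(U,M,q,r)$ consist of the $q$-sparse vectors in $\R^{U\times[M]}$ that have at most $q/r$ nonzero groups.
We reduce recovery for groups of size $Q^\Lambda$ to recovery for groups of size $O(Qr)$.
Here $Q\ge2$, and $\Lambda$, $r$, $q$ are powers of two with $2\le\Lambda\le r\le q=O(t)$.
We assume that $r$ and $\log(|U|Q^\Lambda)$ are at most $(\log n)^{O(1)}$.

The idea is to subdivide each group by a tree, and to record moments at every node, with weights that decrease rapidly.
Where a node holds few nonzero entries, its first few moments determine and dominate everything beneath it.
An approximation to the large recorded entries therefore lets us forecast the small ones and subtract them.
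Transforming a signal into weighted sums on a tree, and then using model-based recovery \cite{BCDH}, is an approach of Indyk and Price \cite{IP}.
The successive removal of layers of decreasing weight is familiar from superposition coding \cite{Cover}.

Make the coordinates of each group the leaves of a complete $Q$-ary tree of depth $\Lambda$.
For a node $v$, write $|v|$ for its depth, and $x_v\in\R^{Q^\Lambda}$ for the restriction of $x$ to its leaves.
Write $w\preceq v$ when $w$ is $v$ or a descendant of $v$.
Let $r=2^S$.
For $0\le j\le S+1$, take $\Phi_j$ from Lemma~\ref{lem:prony} with $\ell=2^j$ and $M=Q^\Lambda$.
One value $\kappa$ serves for all of them, where
\begin{equation}\label{eq:kappa}
\log\kappa=O(r^{1/D}\Lambda\log r\log Q).
\end{equation}
For $0<\varepsilon\le1/(2\kappa)$, put $\theta=\varepsilon^{S+2}$.
Let $\Psi$ be the stack of the matrices $\varepsilon^j\Phi_j$, whose $j$th part we call \emph{piece} $j$.
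Pieces $0,\dots,j$ have $O(2^j)$ rows in total, and $\Psi$ has $R=O(r)$ rows.
Define the linear map $Z$ by
\[
(Zx)_v=\theta^{|v|}\Psi x_v\quad\mbox{for every node $v$.}
\]
The entries of $Zx$ at all children of one node form a new group.
The entries at each root form another, padded with zeros.
This gives a set $U'$ of at most $|U|Q^\Lambda$ groups, each of size $M'=QR$.

Different pairs of depth and piece carry different powers of $\varepsilon$.
Hence $\|Zx\|\le2\|x\|$.
For the same reason, if $u$ is supported on the leaves of $v$, the entries of $Zu$ in the pieces after $j$ at $v$, and at all proper descendants of $v$, have total modulus at most
\begin{equation}\label{eq:tail}
2\varepsilon^{j+1}\theta^{|v|}\|u\|.
\end{equation}

A \emph{plan} specifies a set of internal nodes, closed under taking ancestors, which are \emph{open}.
Some open nodes are declared \emph{free}, and every other open node must have exactly one open child.
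A node that is not open is a \emph{stop} if it is a root or its parent is open.
A stop is either \emph{empty} or has an \emph{order} $j\in\{0,\dots,S\}$; a root that is a stop must be empty.
The \emph{size} of the plan is $r$ times the number of free nodes, plus the sum of $2^j$ over the stops that have an order.

A \emph{forecast} for the plan is a vector $\hat z$ of the form
\begin{equation}\label{eq:forecast}
\hat z_v=\theta^{|v|}\Bigl(\Psi x'_v+\sum_{w\preceq v}f_w\Bigr).
\end{equation}
At a stop $w$ of order $j$, the vector $x'_w$ is $2^j$-sparse, and $f_w\in\R^R$ is supported on pieces $0,\dots,j$.
At empty stops, $x'$ vanishes.
At free nodes, $f_w$ is arbitrary, and all remaining $f_w$ are zero.
A forecast is \emph{small} if its plan has size at most $10q$.

\begin{lemma}\label{lem:forecast}
Suppose that $x\in\Sigma(U,Q^\Lambda,q,r)$ and $z=Zx$.
Given $\eta>0$ and a $t(\log n)^{O(1)}$-sparse vector $\tilde z$ with $\|\tilde z-z\|\le\eta$, a small forecast $\hat z$ with $\|\hat z-z\|\le35\eta$ can be found in time $t(\log n)^{O(1)}$.
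\end{lemma}

\begin{IEEEproof}
We allow the following choices at a stop $v$ of order $j$.
For $g\in\{\eta,\eta/2,\dots,\eta/q\}$, run the algorithm for $\Phi_j$ on piece $j$ of $\tilde z_v$ with noise bound $g$, first dividing both by $\theta^{|v|}\varepsilon^j$.
Let $x'_v$ be the output restricted to the leaves of $v$.
Choose $f_v$ so that $\hat z_v$ agrees with $\tilde z_v$ on pieces $0,\dots,j$.
The \emph{cost} of a stop, empty or not, is the distance between $\hat z$ and $\tilde z$ on its subtree.

Choose a plan, together with choices at its stops, minimizing
\[
(\mbox{total cost})+(\eta/q)\cdot(\mbox{size}).
\]
This is done by dynamic programming from the leaves.
At a free node the children are optimized independently; at any other open node we also choose its one open child.
Subtrees on which $\tilde z$ vanishes can be made empty stops without being visited, which gives the time bound.

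To bound the minimum, consider the following plan.
Open the roots of the nonzero groups of $x$, and all nodes holding more than $r$ nonzero entries.
At most $2q/r$ open nodes have no open child.
Declare an open node free unless it has exactly one open child; this gives at most $4q/r$ free nodes.
Make a stop $v$ empty if $x_v=0$.
Otherwise give it the least order $j$ for which $x_v$ is $2^j$-sparse.
The size is at most $6q$.

At each nonempty stop, choose the least permitted $g\ge\|\tilde z_v-z_v\|$.
There are at most $q$ such stops, so these values sum to at most $3\eta$.
By Lemma~\ref{lem:prony} and (\ref{eq:tail}), the vectors $\hat z$ and $z$ differ by at most $2\varepsilon\kappa g\le g$ on the later pieces and the proper descendants of $v$.
The total cost is therefore at most $4\eta$.
It follows that the minimizing plan has cost at most $10\eta$ and size at most $10q$.

It remains to choose $f$ at the free nodes.
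The open nodes fall into disjoint descending chains.
Each starts at a root or at a child of a free node, and ends at the first free node reached.
Treat the chains in order of decreasing depth of their last nodes.
In each, choose $f$ at the last node so that $\hat z=\tilde z$ at the first node.
This does not disturb the chains already treated.

Put $e=\hat z-z$.
Its norm is at most $11\eta$ on the subtrees of the stops, and at most $\eta$ on the first nodes of the chains.
Any other open node $v$ has a parent $\bar v$ with $f_{\bar v}=0$, and its siblings $w$ are all stops.
Thus $e_v=\theta e_{\bar v}-\sum_we_w$.
The norm $E$ of $e$ on the open nodes consequently satisfies $E\le12\eta+\theta E$.
Hence $E\le24\eta$ and $\|e\|\le35\eta$.
\end{IEEEproof}

The next lemma is the reason for the construction.
Whatever a small forecast leaves unexplained is almost entirely contained in a few of the new groups, regardless of cancellation in the signal.

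\begin{lemma}\label{lem:residual}
There is a power of two $q'$, with $q\le q'=O(q)$, for which the following holds.
Suppose that $x\in\Sigma(U,Q^\Lambda,q,r)$, that $\hat z$ is a small forecast, and that $d=Zx-\hat z$.
Then $d$ can be made a member of $\Sigma(U',M',q',r/\Lambda)$ by deleting entries of total modulus at most $5\varepsilon\kappa\|d\|$.
\end{lemma}

\begin{IEEEproof}
In the notation of (\ref{eq:forecast}), the vector $u=x-x'$ is $11q$-sparse.
Let $\mathcal H$ consist of the open nodes, the roots of the nonzero groups of $x$, and the nodes holding more than $r$ nonzero entries of $u$.
This set is closed under taking ancestors, and $d$ vanishes on trees that avoid it.
A node of $\mathcal H$ with no child in $\mathcal H$ is free, or is the root of a nonzero group of $x$, or holds more than $r$ nonzero entries of $u$.
Such nodes have disjoint sets of leaves, so there are at most $22q/r$ of them.
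Hence $|\mathcal H|\le22\Lambda q/r$, and only $O(q/r)$ nodes of $\mathcal H$ are roots or have a sibling in $\mathcal H$.
Keep all entries at these last nodes; there are $O(q)$ such entries.

Call $w\notin\mathcal H$ a \emph{border node} if its parent is in $\mathcal H$.
Then $u_w$ is $r$-sparse, and $f$ vanishes at its proper descendants.
If $u_w=0$ and $f_w=0$, then $d$ vanishes on the subtree of $w$, and we keep nothing there.
Otherwise let $j\le S+1$ be least such that $u_w$ is $2^j$-sparse and $f_w$ vanishes on pieces $j,\dots,S+1$.
Keep pieces $0,\dots,j$ at $w$, and delete the rest of its subtree.
The sparsity of $u$ and the size of the plan show that $O(q)$ entries are kept at border nodes.
Piece $j$ of $d_w$ equals $\theta^{|w|}\varepsilon^j\Phi_ju_w$, so
\[
\|d_w\|\ge\theta^{|w|}\varepsilon^j\|u_w\|/\kappa.
\]
By (\ref{eq:tail}), the mass deleted from this subtree is at most $2\varepsilon\kappa\|d_w\|$.

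There remain the nodes $v\in\mathcal H$ that have a parent $\bar v$ and whose siblings $w$ are all border nodes.
For these,
\[
d_v=\theta d_{\bar v}+\theta^{|v|}f_{\bar v}-\sum_wd_w.
\]
Keep a position of $d_v$ if it is in the support of $f_{\bar v}$ or was kept at some sibling.
Each parent and each border node is used for at most one $v$, so this keeps $O(q)$ further entries.
The mass deleted at all such $v$ is at most $(\theta+2\varepsilon\kappa)\|d\|$.

Altogether, at most $(\theta+4\varepsilon\kappa)\|d\|\le5\varepsilon\kappa\|d\|$ is deleted.
The kept entries lie at roots in $\mathcal H$ or at children of nodes in $\mathcal H$, and hence in at most $44\Lambda q/r$ new groups.
Choose $q'\ge44q$ large enough to bound the number of kept entries.
\end{IEEEproof}

\begin{theorem}\label{thm:lift}
Suppose that $A'$ has $(\Sigma(U',M',q',r/\Lambda),C')$-recoverability, with $\log C'\le(\log n)^{O(1)}$.
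Then a matrix with the same number of rows has $(\Sigma(U,Q^\Lambda,q,r),C)$-recoverability, where
\[
\log C=O\bigl(\Lambda\log r\,\log(2\kappa C')\bigr).
\]
\end{theorem}

\begin{IEEEproof}
None of $U'$, $M'$, $q'$, and $\kappa$ depends on $\varepsilon$.
Set $\varepsilon=1/(700\kappa C')$ and $A=A'Z/2$.
Each column of $Z$ has at most $(\Lambda+1)R$ nonzero entries, so products with $A$ can be computed as required.

Let $\|y-Ax\|\le\eta$ and $z=Zx$.
Suppose that we hold a small forecast $\hat z$ and a number $E\ge\|z-\hat z\|$.
Let $d'$ be the vector obtained from $z-\hat z$ in Lemma~\ref{lem:residual}.
Then
\[
\|(2y-A'\hat z)-A'd'\|\le\eta':=2\eta+5\varepsilon\kappa E,\qquad \|d'\|\le\eta'/\varepsilon.
\]
The algorithm for $A'$, with $\lceil\log(1/\varepsilon)\rceil$ in place of $L$, finds $d'$ to within $C'\eta'$.
Adding its output to $\hat z$ gives a vector within $2C'\eta'$ of $z$.
Lemma~\ref{lem:forecast} then supplies a new small forecast with error at most
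\[
70C'\eta'=140C'\eta+E/2.
\]
One such round takes time $t(\log n)^{O(1)}$.

Start with $\hat z=0$ and $E=2^{L+1}\eta$.
After $L+1$ rounds, $E\le281C'\eta$.
At leaf $i$, piece $0$ of $z$ is $\theta^\Lambda x_i\phi$, where $\phi$ is a column of $\Phi_0$ and $\|\phi\|\ge1/\kappa$.
Estimate $x_i$ by taking the inner product of the corresponding piece of $\hat z$ with the sign vector of $\phi$, and dividing by $\theta^\Lambda\|\phi\|$.
The total error is at most $281C'\kappa\theta^{-\Lambda}\eta$.
\end{IEEEproof}

\subsection{Repeating the Reduction}

Each application of Theorem~\ref{thm:lift} divides the logarithm of the group size by about $\Lambda$.
After a fixed number of applications, the groups are short enough for Lemma~\ref{lem:blocks}.

\begin{theorem}\label{thm:ingredient}
Fix a positive integer $J$.
Suppose that $t$ and $\Lambda$ are powers of two, that $t$ is sufficiently large, and that $b=\Lambda^J$ satisfies $\sqrt{\log t}\le b\le\log t$.
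Then some matrix with $t2^b$ columns and $O(\Lambda t)$ rows has $(\Sigma_t,C)$-recoverability, where $\log C=O(\Lambda^{J+3})$.
\end{theorem}

\begin{IEEEproof}
Put $r_i=b^5/\Lambda^i$ for $0\le i\le J$, and take $D=5J$, so that $r_i^{1/D}\le\Lambda$.
Divide the coordinates into a set $U_0$ of $t/r_0$ groups of size $M_0=r_02^b$.
With $q_0=t$, we have $\Sigma_t=\Sigma(U_0,M_0,q_0,r_0)$.

For $0\le i<J$, let $Q_i=\lceil M_i^{1/\Lambda}\rceil$, and pad the groups to size $Q_i^\Lambda$.
Section~\ref{sec:lift} then defines $U_{i+1}$, $M_{i+1}=O(Q_ir_i)$, and $q_{i+1}=O(q_i)$.
Because $\log M_{i+1}\le(\log M_i)/\Lambda+O(\log\Lambda)$, we obtain
\[
\Lambda\log Q_i=O(\Lambda^{J-i})\qquad(0\le i<J).
\]
In particular, $Q_{J-1}=O(1)$, so $b^4\le M_J=O(\Lambda b^4)$.
Moreover $|U_J|\le t2^{O(b)}\le t^{O(1)}$.

A member of $\Sigma(U_J,M_J,q_J,r_J)$ has at most $q_J/r_J=O(t/b^4)$ nonzero groups.
Lemma~\ref{lem:blocks} provides a matrix for this set with $O(\Lambda t)$ rows and $\log C_J=O(\log\Lambda)$.
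Apply Theorem~\ref{thm:lift} for $i=J-1,\dots,0$, deleting the padding columns each time.
The number of rows does not change, and (\ref{eq:kappa}) gives
\[
\log C_i=O\bigl(\Lambda\log\Lambda\,(\Lambda^{J-i+1}\log\Lambda+\log C_{i+1})\bigr).
\]
Thus $\log C_0=O(\Lambda^{J+2}(\log\Lambda)^{J+1})=O(\Lambda^{J+3})$.
\end{IEEEproof}


\section{Recovery of Almost Sparse Signals}\label{sec:noise}

Two column replacements extend Theorem~\ref{thm:ingredient} to arbitrary dimension.

\begin{theorem}\label{thm:main}
Fix $\delta>0$, and suppose that $2\le t\le n$.
There are a number $C=t^{o(1)}$, independent of $n$, and a matrix $B$ with $n$ columns of norm at most $1$ and
\[
O\!\left(\frac{t\log n}{(\log t)^{1-\delta}}\right)
\]
rows, for which the following holds.
Whenever $x$ is $(s,t)$-almost sparse and $\|y-Bx\|\le s$, a deterministic algorithm, given $y$ and $s$, finds a $t$-sparse $\hat x$ with $\|\hat x-x\|\le Cs$ in time $t(\log n)^{O(1)}\log(2+\|y\|/s)$.
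\end{theorem}

\begin{IEEEproof}
By increasing $t$ by a constant factor, and padding the signal if necessary, we may assume that $t$ is a large power of two.
Choose $J\ge5$ with $9/(J+4)\le\delta$.
Let $\Lambda$ be the largest power of two with $\Lambda^{J+4}\le\log t$, and put $b=\Lambda^J$.
Then $(\log t)/b=O(\Lambda^4)$.
Theorem~\ref{thm:ingredient} provides a matrix $A$ with $(\Sigma_t,C_0)$-recoverability, where $\log C_0=O((\log t)/\Lambda)=o(\log t)$.

Apply Lemma~\ref{lem:names} with $a=\log t$, followed by Lemma~\ref{lem:tags}(b).
This gives a $t$-expanding, listable $\HF(m_1;n,N)$ with $m_1=O(\log n/\log t)$ and $N=t^{O(1)}$.
Next apply Lemma~\ref{lem:names} to $N$ columns with $a=b/2$.
Use Lemma~\ref{lem:tags}(a) with $\lambda=O((\log t)/b)$ large enough that tags have at most $b/2$ bits.
This gives a $t$-expanding, listable $\HF(m_2;N,t2^b)$ with $m_2=O(\Lambda^8)$.

Use $A$ as the ingredient in every row of the second family, and use the result in every row of the first.
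By Theorem~\ref{thm:replace}, we obtain a matrix $B$ with $(\Sigma_t,C_1)$-recoverability, where $C_1=O(C_0)$.
It has $O(m_1m_2\Lambda t)=O(\Lambda^9t\log n/\log t)$ rows, and $\Lambda^9\le(\log t)^\delta$.

Let $x'$ retain the $t$ largest entries of $x$, so that $\|y-Bx'\|\le2s$.
For any $\eta>\|Bx'\|$ and large enough $L$, the sample $0$ is valid for both $x'$ and $0$.
Hence $\|x'\|\le2C_1\|Bx'\|\le2C_1(\|y\|+2s)$.
We may therefore run the algorithm with $\eta=2s$ and $L=\lceil\log(2C_1(1+\|y\|/s))\rceil$.
Truncating its output to the original sparsity leaves error $O(C_1s)$.
\end{IEEEproof}

To strengthen (\ref{eq:chs}), we correct the few coordinates at which $\hat x$ has a large error.
Following an $\ell_1$ approximation by coordinate estimates is a device of \cite{NNW,LN}.
Here it requires very few additional rows, because $C=t^{o(1)}$.

\begin{theorem}\label{thm:coord}
Fix $\delta>0$, and suppose that $2\le t\le n$.
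There is a matrix $B$ with $n$ columns and $O(t\log n/(\log t)^{1-\delta})$ rows for which the following holds.
Whenever $x$ is $(s,t)$-almost sparse, a deterministic algorithm, given $y=Bx$ and $s$, finds $\tilde x$ with $\|\tilde x-x\|_\infty\le s/4$.
It also finds a $t$-sparse $x^*$ with
\[
|x_j|<3s/2\ \mbox{ when } x_j^*=0,\qquad |x_j-x_j^*|\le s/4\ \mbox{ otherwise.}
\]
The time taken is $t^{1+o(1)}(\log n)^{O(1)}\log(2+\|y\|/s)$.
\end{theorem}

\begin{IEEEproof}
Take the matrix and the number $C\ge1$ from Theorem~\ref{thm:main}, and put $\mu=\beta/(8C)$.
Choose a large even $m=O(\mu^{-1}\log n)$ with $\mu m\ge3\log n$.
Choose $m$ independent rows of pairwise independent uniform names, where the number of names is the least power of two above $6/\mu$.
Two fixed columns agree in more than $\mu m$ rows with probability at most $(e/6)^{\mu m}\le n^{-3}$.
Fix an array in which this never happens, and tag it by Lemma~\ref{lem:tags}(b).
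Append all its projections $P_i$ to the measurement matrix.
They contribute $\mu^{-O(1)}\log n=t^{o(1)}\log n$ rows.

Find $\hat x$ by Theorem~\ref{thm:main}, and compute $P_iu$ for $u=x-\hat x$.
For a column $j$, let $I_{ij}$ be the sum of $|u_{j'}|$ over the other columns with its name in row $i$.
Then $\sum_iI_{ij}\le\mu mCs$, so $I_{ij}\le s/8$ in at least $(1-\beta)m$ rows.
For each name, select a symbol maximizing $|P_iu|$.
If $|u_j|>s/4$, the symbol of $j$ is selected in all those rows, and $j$ is listed.
For every listed $j$, the median of the values $(P_iu)(p_{ij})$ is within $s/8$ of $u_j$.
Adding these medians to $\hat x$ gives $\tilde x$.
This takes additional time $t^{1+o(1)}(\log n)^{O(1)}$.

Let $x^*$ retain the entries of $\tilde x$ of modulus at least $5s/4$.
These have $|x_j|\ge s$, so there are at most $t$ of them.
Every other coordinate has $|x_j|<3s/2$.
\end{IEEEproof}

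For comparison, we state the lower bound in the same terms.
It is a form of the known bound \cite{NNW}, proved by a volume argument as in \cite{DIPW}.

\begin{theorem}\label{thm:lower}
Suppose that $2\le t\le n$, and that every $(s,t)$-almost sparse $x\in\R^n$ can be recovered from $Bx$ and $s$ with error at most $2s$ in each coordinate.
Then $B$ has $\Omega(t\log n/\log t)$ rows.
\end{theorem}

\begin{IEEEproof}
Let $\rho$ be the rank of $B$.
No nonzero $t$-sparse vector can lie in its null space, so $\rho\ge t$.
Give the column space the norm $\|y\|_*=\min\{\|h\|:Bh=y\}$.
Let $x$ and $x'$ be the indicator vectors of distinct sets of $t$ indices.
Suppose that $Bx=B(x'+h)$ with $\|h\|<1/5$.
Then $x$ and $x'+h$ are $(1/5,t)$-almost sparse, have the same sample, and differ by more than $4/5$ in some coordinate.
This is impossible.

The images of the indicator vectors are thus at mutual distance at least $1/5$, in a ball of radius $t$.
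Comparing volumes gives $\binom nt\le(10t+1)^\rho$.
Hence $\rho=\Omega(t+t\log(n/t)/\log t)=\Omega(t\log n/\log t)$.
\end{IEEEproof}


\section{Conclusion}\label{sec:conclusion}

The coordinatewise accuracy sought in \cite{CHS} does not require a logarithmic number of measurements per nonzero coordinate, even when recovery must take time close to linear in the sparsity.
When $n$ is polynomial in $t$, any fixed positive power of $\log t$ suffices.
The saving comes from ingredient matrices in which all levels of a hierarchy share the same rows.

A factor $(\log t)^\delta$ still separates Theorems~\ref{thm:coord} and~\ref{thm:lower}.
Removing it would need a further idea, because the constants and the exponent of $\log n$ in the running time grow as $\delta$ decreases.
The factor $C$ in Theorem~\ref{thm:main} cannot in general be made constant with so few rows \cite{DIPW}.
Finally, although the matrices of Lemma~\ref{lem:prony} are explicit, the hash families and the flat subspace are found by the probabilistic method.
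The whole matrix is described by $t(\log n)^{O(1)}$ numbers, but we do not give a deterministic way to choose them efficiently.


\end{document}
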